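# Sharp lower bounds and a corrected approximation for the entropy of threshold excesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveau, Guillou and Rietsch (2014) compare two tails through a quantity $K$, built from survival functions, that replaces the symmetrised Kullback–Leibler divergence $D$ between threshold excesses. We determine how far this replacement is valid, for positive densities with a common endpoint and $0<D<\infty$. At every threshold $D\ge K/2$. The constant is optimal, and we find the exact set of values of $(D,K)$. As the threshold rises, $K/D$ cannot tend to one if $D$ vanishes as fast as a power of the exceedance probabilities. Under the second order conditions of Naveau et al., this happens whenever the tail indices are equal. We give an explicit correction $K^*$, computed from the same two expectations as $K$. It never exceeds $D$, and it is equivalent to $D$ whenever the log hazard ratio approaches a finite limit from one side at a regularly varying rate. An example shows that no function of these two expectations is equivalent to $D$ for all pairs.

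## 1. Introduction

When extreme temperatures or rainfall amounts from two periods are compared, one wants to know whether their distribution has changed and by how much. The divergence $D$ between the two laws of excesses is a natural measure of the change, but it involves densities, which are hard to estimate in a tail. Naveau, Guillou and Rietsch (2014), hereafter NGR, replace it by a quantity $K$ that can be estimated from ranks. They use $K$ to test for changes in European temperature extremes and to map their size. Engelke et al. (2026) pursue the entropy approach for multivariate extremes, with a divergence computed on a finite partition.

The link between $K$ and $D$ is Proposition 1 of NGR. It states that the two are equivalent at high thresholds, under a condition that NGR verify for second order regularly varying tails. Their proof shows that $D-K\to0$. This controls the relative error when $D$ stays away from zero, as it does for different tail indices. It gives no bound at a fixed threshold. It also leaves open the case of a common tail index, where both quantities vanish in the limit. That case includes a change of scale in a heavy-tailed Generalized Pareto (GP) model.

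We settle both questions. At a fixed threshold, we find the best possible lower bound on $D$ given $K$. For a common tail index, we show that under NGR's hypotheses the ratio $K/D$ never tends to one. The two expectations that make up $K$ can nevertheless be combined differently, so as to give a universal lower bound on $D$ that is asymptotically exact under regular variation.

Several earlier ideas are related. Ebrahimi and Kirmani (1996) characterised proportional hazards by the constancy in the threshold of the directed divergence between excesses. For nearly equal densities, our inequality $K\le2D$ linearises to Hardy's inequality, whose links with hazard rates are surveyed by Klaassen and Wellner (2021). Exact joint ranges are known for pairs of $f$-divergences (Fedotov et al., 2003; Harremoës and Vajda, 2011), but $K$ depends on the ordering of the sample space and lies outside that theory. Our proofs borrow two tools: the Cauchy–Schwarz inequality with a logarithmic mean as weight (Maas, 2011; Van Vu and Saito, 2023), and the classical verification argument of optimal control.

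Section 2 contains the bounds and their consequences at high thresholds. Section 3 deals with estimation and Section 4 with standard families. The proofs are in the Appendix.

## 2. Lower bounds on the entropy of excesses

Let $f$ and $g$ be densities with tails $\bar F$ and $\bar G$. Denote their hazard rates and log hazard ratio by
$$a=f/\bar F,\qquad b=g/\bar G,\qquad \alpha=\log(a/b).$$
Above a threshold $u$, put $f_u=f/\bar F(u)$ and $\bar F_u=\bar F/\bar F(u)$, and define $g_u$ and $\bar G_u$ likewise. Expectations under $f_u$ and $g_u$ are written $\mathbb E_f$ and $\mathbb E_g$. The divergence is
$$D=D(u)=\int_u^\infty(f_u-g_u)\log(f_u/g_u).$$

**ASSUMPTION 1.** *The two laws have the same upper endpoint $\tau\le\infty$. At each threshold considered, $f$ and $g$ are positive on $(u,\tau)$ and $0<D(u)<\infty$.*

This assumption is in force throughout.

**DEFINITION 1.** *Let $\theta_1=-\mathbb E_f\log\bar G_u$ and $\theta_2=-\mathbb E_g\log\bar F_u$, and set*
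$$K=\theta_1+\theta_2-2,\qquad S=\big(\sqrt{\theta_1}+\sqrt{\theta_2}\big)^2-4,\qquad K^*=\frac{K^2}{S}.\tag{1}$$

In the notation of NGR, $\theta_1=1-L(f_u;g_u)$ and $\theta_2=1-L(g_u;f_u)$, so $K$ is their approximation.

**THEOREM 1.** *We have $0<S\le 2K<\infty$ and*
$$D\ \ge\ K^*\ \ge\ K/2.\tag{2}$$
*The equality $D=K^*$ holds if and only if $\alpha$ is constant almost everywhere on $(u,\tau)$. If $|\alpha-c|\le\omega$ on $(u,\tau)$ for some constant $c$, then*
$$0\le D-K^*\le2(e^\omega-1-\omega).\tag{3}$$
*The infimum of $D/K$ over all pairs is $1/2$.*

Thus the error of $K^*$ has a known sign and is at most quadratic in small departures from proportional hazards.

### 2.1. Finding the exact range

The best lower bound on $D$ in terms of $K$ alone is described by a differential equation. For $1<\lambda<2$, consider
$$v'(t)=1-\frac{e^t-1}{\lambda\,(e^t+e^{v(t)})(1-e^{-v(t)})},\qquad t>0.\tag{4}$$

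**THEOREM 2.** *Equation (4) has exactly one solution $v_\lambda$ on $(0,\infty)$ with $0<v_\lambda\le\log\{\lambda/(\lambda-1)\}$. It is nondecreasing and has a positive limit $v_\lambda(0)$ at zero. Put*
$$c_\lambda=2\lambda\{\cosh v_\lambda(0)-1\},\qquad \Psi(d)=\inf_{1<\lambda<2}(\lambda d+c_\lambda).$$
*The set of values of $(D,K)$ over all pairs is*
$$\{(d,k):\ d>0,\ 0<k\le\Psi(d)\}.$$
*The upper boundary is attained, at $u=0$, by the pairs*
$$\bar F(x)=e^{-x},\qquad \bar G(x)=e^{-x-R(x)},\qquad R'=e^{v_\lambda(R)}-1,\quad R(0)=0.\tag{5}$$
*The ratio $\Psi(d)/d$ is nonincreasing, with limits $2$ at zero and $1$ at infinity.*

A value of $K$ therefore implies $D\ge\Psi^{-1}(K)$, and it implies nothing else about $D$.

### 2.2. Raising the threshold

The next result needs no regular variation or domain of attraction. It shows that a quickly vanishing divergence must be understated by $K$ at arbitrarily high thresholds.

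**THEOREM 3.** *Every pair satisfies $\liminf_{u\uparrow\tau}K(u)/D(u)\le1$. If $D(u_n)=O[\{\bar F(u_n)\bar G(u_n)\}^\gamma]$ for some $\gamma>0$ and some sequence $u_n\uparrow\tau$, then*
$$\liminf_{u\uparrow\tau}\frac{K(u)}{D(u)}\le\frac1{1+\gamma}.\tag{6}$$

**COROLLARY 1.** *Suppose that $\tau=\infty$ and that, for some $\beta_1,\beta_2,r>0$,*
$$xa(x)=\beta_1+O(x^{-r}),\qquad xb(x)=\beta_2+O(x^{-r}).\tag{7}$$
*Then $K/D\to1$ if and only if $\beta_1\ne\beta_2$. If $\beta_1=\beta_2=\beta$, then $\liminf K/D\le\beta/(\beta+r)$.*

The hypotheses of NGR's Proposition 2 (Fréchet domain) imply (7), by their equation (5). Those of their Proposition 3 (Weibull domain) imply it after the change of variable $x\mapsto1/(\tau-x)$, which preserves $D$ and $K$. In both settings, equivalence in ratio holds exactly when the tail indices differ.

The corrected quantity handles equal and unequal indices together.

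**THEOREM 4.** *Suppose that*
$$\alpha(x)=c+A\{1/\bar G(x)\},\tag{8}$$
*where $c\in\mathbb R$, the function $A$ tends to zero and is eventually of constant sign, and $|A|$ is regularly varying with index $-\gamma\le0$. Then $K^*/D\to1$ as $u\uparrow\tau$. More precisely, let $A_u=A\{1/\bar G(u)\}$.*

*(a) If $c=0$, then*
$$D\sim K^*\sim\frac{A_u^2}{1+2\gamma},\qquad \frac KD\to\frac1{1+\gamma}.$$

*(b) If $c\ne0$, then $D\to2(\cosh c-1)$ and*
$$D-K^*=O(A_u^2),\qquad \frac{D-K}{A_u}\to\frac{\gamma(e^c-1)}{(e^c+\gamma)(1+\gamma)}.$$

Part (a) with $A(t)=t^{-\gamma}$ shows that (6) is sharp for each $\gamma$. Part (b) shows that, for $\gamma>0$, the correction squares the order of the error even where $K$ is already equivalent to $D$.

A bound on the size of $\alpha$ cannot replace the regularity in (8), whatever formula is used.

**PROPOSITION 1.** *There are pairs $(F_j,G)$, $j=1,3,5,\dots$, each with $\alpha=O(\bar G)$, and thresholds $u_k\uparrow\tau$ with the following property. For each $j$, the pairs $(F_j,G)$ and $(F_1,G)$ have the same $(\theta_1,\theta_2)$ at $u_k$ for all large $k$, while the ratio of their divergences tends to $j^2$.*

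Hence no function of $(\theta_1,\theta_2)$ is equivalent to $D$ for all these pairs, although $D-K\to0$ for each of them.

## 3. Estimation of a vanishing divergence

We work conditionally on the numbers of excesses. Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent observations with densities $f_u$ and $g_u$. The estimators of NGR are
$$\hat\theta_1=\frac1N\sum_{i=1}^N\log\frac{M+1}{1+\#\{j:Y_j>X_i\}},\qquad \hat\theta_2=\frac1M\sum_{j=1}^M\log\frac{N+1}{1+\#\{i:X_i>Y_j\}}.$$
Inserting them in (1) gives $\hat K$, $\hat S$ and $\hat K^*$, with $\hat K^*=0$ if $\hat S\le0$. At a fixed threshold and under the conditions of NGR's Theorem 1, $\hat K^*\to K^*$ almost surely by continuity. The next theorem concerns $D$ itself, when it tends to zero.

**THEOREM 5.** *Assume (8) with $c=0$ and $\gamma>0$. Let $u\uparrow\tau$ and $N\to\infty$ along a sequence on which $N/M$ stays bounded away from zero and infinity.*

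*(a) If $ND/\log N\to\infty$, then $\hat K^*/D\to1$ and $\hat K/D\to1/(1+\gamma)$ in probability.*

*(b) If $ND$ is bounded, no estimator of the divergence has a relative error tending to zero in probability both for this pair and for the pair with the same $G$ and with $2A$ in place of $A$.*

In this setting, the number of excesses that suffices for $\hat K^*$ is within a logarithmic factor of what any method needs.

## 4. Applications

### 4.1. A change of scale

Take two GP laws with the same shape $\xi>0$ and scales $\sigma_f\ne\sigma_g$. They satisfy the hypotheses of NGR's Proposition 2. Since $f=\bar F^{1+\xi}/\sigma_f$, the function $\log(f_u/g_u)$ differs from $(1+\xi)\log(\bar F_u/\bar G_u)$ by a constant. Formula (10) below then gives
$$D=(1+\xi)K\qquad\text{at every threshold}.$$

For $\xi=1$, put $\mu=\log\{(\sigma_f+u)/(\sigma_g+u)\}$. Direct integration gives $\theta_1=\mu e^\mu/(e^\mu-1)$ and $\theta_2=\mu/(e^\mu-1)$, so that
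$$\frac KD=\frac12,\qquad \frac{K^*}{D}=\frac{\mu\coth(\mu/2)-2}{2\mu\coth(\mu/4)-8}=1-\frac{\mu^2}{80}+O(\mu^4).$$
At $\mu=1$ we find $D\approx0.328$, $K^*\approx0.324$ and $K\approx0.164$.

### 4.2. Other classical pairs

Theorem 4(a) applies to each pair in Table 1. The first two rows are the Burr designs of NGR's simulation study, with the GP scale in the second chosen so that the endpoints agree. The third row includes a shift of a Gumbel law.

**Table 1.** Limits of $K/D$ at high thresholds. In each row $K^*/D\to1$.

| $\bar F(x)$ | $\bar G(x)$ | $\alpha(x)\sim$ | $\gamma$ | $\lim K/D$ |
|---|---|---|---|---|
| $(1+x^{20})^{-1/2}$ | $(1+x/10)^{-10}$ | $10/x$ | $1/10$ | $10/11$ |
| $\{1+(1-x)^{-20}\}^{-1/2}$ | $(1-x)^{10}$ | $-(1-x)^{20}$ | $2$ | $1/3$ |
| $1-G(x)^k$, $0<k\ne1$ | arbitrary | $(1-k)\bar G(x)/2$ | $1$ | $1/2$ |
| tail of $N(\mu,1)$, $\mu\neq0$ | tail of $N(0,1)$ | $-\mu/x$ | $0$ | $1$ |

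## 5. Discussion

These results concern the size of a change. They do not affect the validity of NGR's permutation test, and Theorem 1 confirms that $K$ is positive when the laws of excesses differ. To report a divergence, $K^*$ has two advantages at no extra computational cost: it never overstates $D$, and under (8) its relative error vanishes.

We have not determined the joint range of $(\theta_1,\theta_2,D)$, so $K^*$ is not claimed to be the largest lower bound at each fixed $(\theta_1,\theta_2)$. We have also not studied $\hat K^*$ in small samples or under serial dependence.

## Appendix

### Preliminaries

When the threshold is fixed, we drop it and write $f,g,\bar F,\bar G$ for the laws of the excesses. Put
$$\chi(v)=e^v-1-v\ge0,\qquad R=\log(\bar F/\bar G),\qquad \ell=\log(f/g)=R+\alpha.$$

The entropy inequality $\mathbb E_fh\le\mathbb E_f\ell+\log\mathbb E_ge^h$, with $h=-\frac12\log\bar G$, gives $\theta_1\le2D+2\log2$. The same bound holds for $\theta_2$. Hence $R$ and $\alpha$ are integrable under both laws. Fubini's theorem and $\mathbb E_f\log\bar F=\mathbb E_g\log\bar G=-1$ give
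$$\begin{aligned}\theta_1&=\int b\bar F=\mathbb E_ge^R=\mathbb E_fe^{-\alpha}=1+\mathbb E_fR,\\ \theta_2&=\int a\bar G=\mathbb E_fe^{-R}=\mathbb E_ge^{\alpha}=1-\mathbb E_gR.\end{aligned}\tag{9}$$
It follows that
$$K=\int(f-g)R=\mathbb E_g\chi(R),\tag{10}$$
$$D=K+\mathbb E_f\alpha-\mathbb E_g\alpha=\mathbb E_f\chi(-\alpha)+\mathbb E_g\chi(\alpha).\tag{11}$$
In particular $K>0$, because $F\ne G$. By Jensen's inequality,
$$D\ge K-\log(\theta_1\theta_2)\ge K-2\log(1+K/2).\tag{12}$$
We also use the identities
$$2K-S=\big(\sqrt{\theta_1}-\sqrt{\theta_2}\big)^2,\qquad S-K=2\big(\sqrt{\theta_1\theta_2}-1\big).\tag{13}$$

All these quantities are unchanged by the transformation $s=-\log\bar G(x)$, which makes $G$ standard exponential. If $\alpha$ is bounded, then $\log\bar F$ and $\log\bar G$ are comparable and $D$ is finite. This covers every pair constructed below. The letter $C$ denotes constants.

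**LEMMA 1.** *Let $G$ be standard exponential and let $F_n$ have hazard rate $e^{\alpha_n}$ on $(0,\infty)$. Let $0\ne\varepsilon_n\to0$, $\gamma>-1/2$ and $0<\kappa<1/2$. Suppose that*
$$\sup_s|\alpha_n(s)|\to0,\qquad \alpha_n(s)/\varepsilon_n\to e^{-\gamma s},\qquad |\alpha_n(s)|\le C|\varepsilon_n|e^{\kappa s}.$$
*Then, at threshold zero,*
$$1-\theta_1\sim\theta_2-1\sim\frac{\varepsilon_n}{1+\gamma},\qquad K\sim\frac{\varepsilon_n^2}{(1+\gamma)(1+2\gamma)},\qquad D\sim K^*\sim\frac{\varepsilon_n^2}{1+2\gamma}.$$

*Proof.* Here $R_n(s)=\int_0^s(1-e^{\alpha_n})$ and $f_n(s)=e^{\alpha_n(s)+R_n(s)-s}$. Let $\rho(s)=\int_0^se^{-\gamma t}dt$. Then $R_n/\varepsilon_n\to-\rho$ pointwise. Moreover $|R_n(s)|\le C|\varepsilon_n|e^{\kappa s}$ and $\sup_s|R_n(s)|/s\to0$. Since $\chi(v)\le v^2e^{|v|}/2$, dominated convergence in (9)–(11) gives
$$\frac D{\varepsilon_n^2}\to\frac1{1+2\gamma},\qquad \frac K{\varepsilon_n^2}\to\frac12\int_0^\infty\rho^2e^{-s}ds=\frac1{(1+\gamma)(1+2\gamma)},\qquad \frac{\theta_2-1}{\varepsilon_n}\to\frac1{1+\gamma}.$$
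The expansion of $\theta_1$ follows from $\theta_1-1=K-(\theta_2-1)$. By (13),
$$\frac S{\varepsilon_n^2}\to\frac2{(1+\gamma)(1+2\gamma)}-\frac1{(1+\gamma)^2}=\frac1{(1+\gamma)^2(1+2\gamma)},$$
which gives the expansion of $K^*$. ∎

### Proof of Theorem 1

Let $m=\int_0^1f^tg^{1-t}dt$ be the logarithmic mean, so that $f-g=m\ell$. For real $v$ and $0<t<1$, the inequality between arithmetic and geometric means gives
$$f^tg^{1-t}\le tfe^{-(1-t)v}+(1-t)ge^{tv},$$
with equality only if $v=\ell$. Multiply by $v^2$ and integrate in $t$. Since $\chi(v)=v^2\int_0^1(1-t)e^{tv}dt$, we obtain
$$mv^2\le f\chi(-v)+g\chi(v),\tag{14}$$
with equality only if $v=0$ or $v=\ell$.

Take $V=R+\frac12\log(\theta_2/\theta_1)$. Then $K=\int m\ell V$ by (10), and $D=\int m\ell^2$. By (14), (9), (10) and (13),
$$\int mV^2\le\mathbb E_fe^{-V}+\mathbb E_ge^V-2+K=2\sqrt{\theta_1\theta_2}-2+K=S.$$
The Cauchy–Schwarz inequality now gives $0<K^2\le DS$. As $S\le2K$ by (13), this proves (2).

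If $D=K^*$, then $\ell$ is a constant multiple of $V$, and $\ell=V$ almost everywhere on $\{V\ne0\}$. This set has positive measure because $K>0$. Hence $\ell=V$ and $\alpha$ is constant. The converse is the case $\omega=0$ of (3).

To prove (3), note that for any real $c$,
$$K^*\ge2K-S=K+2-2\sqrt{\theta_1\theta_2}\ge K+2-e^c\theta_1-e^{-c}\theta_2.$$
With (9) and (11), this yields
$$D-K^*\le\mathbb E_f\chi(c-\alpha)+\mathbb E_g\chi(\alpha-c),\tag{15}$$
and (3) follows.

Finally, let $-1/2<\gamma<0$. Apply Lemma 1 with $\alpha_n(s)=\min(n^{-2}e^{-\gamma s},n^{-1})$ and $\varepsilon_n=n^{-2}$. Then $D/K\to1+\gamma$, which can be arbitrarily close to $1/2$. ∎

### Proof of Theorem 2

**Step 1: the differential equation.** Write (4) as $v'=H(t,v)$ and put $v_*=\log\{\lambda/(\lambda-1)\}$. For $t,v>0$,
$$H<1,\qquad \partial_tH<0,\qquad \partial_vH=(1-H)\Big(\frac{e^v}{e^t+e^v}+\frac1{e^v-1}\Big)>0.$$
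Also $H(t,0+)=-\infty$ and $H(t,v_*)>0$. Thus $H(t,\cdot)$ has a unique zero $\zeta(t)\in(0,v_*)$, which is continuous in $(t,\lambda)$.

Solve (4) backwards from $v_n(n)=v_*$. As $v_n''=\partial_tH+v_n'\partial_vH$, the function $v_n'\exp(-\int\partial_vH)$ is decreasing. It is positive at $n$, and so at all earlier times. Therefore $0<v_n'<1$ and $\zeta<v_n\le v_*$, and $v_n$ exists on $(0,n]$. The Arzelà–Ascoli theorem gives a nondecreasing, 1-Lipschitz solution $v_\lambda$ on $(0,\infty)$ with $\zeta\le v_\lambda\le v_*$.

On $[1,\infty)\times(0,v_*]$, the derivative $\partial_vH$ is bounded below by a positive constant. Two distinct solutions with values in $(0,v_*]$ would therefore separate exponentially, which is impossible. This proves uniqueness. Uniqueness and Arzelà–Ascoli show in turn that $v_\lambda$ is continuous in $\lambda$, locally uniformly on $[0,\infty)$.

**Step 2: the inequality.** Put $z(t)=t-v_\lambda(t)$ for $t\ge0$ and $z(t)=-z(-t)$ for $t<0$. Define
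$$P(t)=\lambda\{1+z(t)-e^{-z(t)}\}-t,\qquad Q(t)=\lambda\{1-z(t)-e^{z(t)}\}+t.$$
For $t>0$, equation (4) gives
$$e^tP'+Q'=\lambda(1-v_\lambda')(e^t+e^{v_\lambda})(1-e^{-v_\lambda})-(e^t-1)=0.$$
Since $P(-t)=Q(t)$ for $t\ne0$, we also have $e^tP'+Q'=0$ for $t<0$. The function $W=e^tP+Q$ is continuous, with $W(0)=-c_\lambda$ and $W'=e^tP$ away from zero. It is therefore locally Lipschitz.

For an arbitrary pair, $B=\bar G\,W(R)$ is locally absolutely continuous on $[u,\tau)$. As $R'=b-a$,
$$B'=-fP(R)-gQ(R)$$
almost everywhere on $\{R\ne0\}$. The formula also holds almost everywhere on $\{R=0\}$, where $R'=0$ and $f=g$.

Next, $|B|\le C(\bar F+\bar G)(1+|R|)$, which tends to zero at $\tau$. Indeed, $\bar F(x)|\log\bar G(x)|\le\int_x^\tau f|\log\bar G|\to0$, and the other products are handled in the same way. Integrating $B'$ gives
$$\mathbb E_fP(R)+\mathbb E_gQ(R)=-c_\lambda.$$

For every real $z$ we have the pointwise identity
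$$(f-g)\ell-f(1+z-e^{-z})-g(1-z-e^z)=f\chi(z-\ell)+g\chi(\ell-z).$$
Take $z=z(R)$, multiply by $\lambda$ and integrate. By (10),
$$\lambda D+c_\lambda-K=\lambda\big[\mathbb E_f\chi\{z(R)-\ell\}+\mathbb E_g\chi\{\ell-z(R)\}\big]\ge0.\tag{16}$$
Thus $K\le\Psi(D)$. Since $\sup K/D=2>\lambda$ by Theorem 1, we must have $c_\lambda>0$, that is, $v_\lambda(0)>0$.

**Step 3: an auxiliary family.** Let $F$ be standard exponential. Let $G$ have hazard rate $b_1$ on $(0,1/b_1)$ and $b_2$ afterwards, where $b_1,b_2>1$. By (9), $b_2/e\le\theta_1\le1+b_2$ and $0<\theta_2\le1$. Together with (11), this gives
$$D-K=(e^{-1/b_1}-e^{-1})\log(b_1/b_2),\qquad b_2/e-2\le K\le b_2.\tag{17}$$
Taking $b_1=2$ and $b_2\to\infty$ shows that $K-D$ is not bounded above.

**Step 4: the boundary.** The pair (5) has $R>0$ on $(0,\infty)$ and $\alpha=-v_\lambda(R)$. Hence $\ell=z(R)$, and (16) shows that its values $(D_\lambda,K_\lambda)$ satisfy
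$$K_\lambda=\lambda D_\lambda+c_\lambda=\Psi(D_\lambda).$$
Its function $R$ is the inverse of $r\mapsto\int_0^r\{e^{v_\lambda(t)}-1\}^{-1}dt$, so it depends continuously on $\lambda$. Since $|\alpha|\le v_*$ and $g(x)\le e^{v_*-x}$, dominated convergence in (11) shows that $D_\lambda$ is continuous in $\lambda$.

Suppose that $D_\lambda$ stayed bounded as $\lambda\downarrow1$. Then so would $c_\lambda\le K_\lambda\le2D_\lambda$, and (16) would bound $K-D$ above over all pairs. This contradicts Step 3.

At the other end, $K_\lambda\ge\lambda D_\lambda$ and (2) give $S\ge\lambda K_\lambda$. Since $R>0$, we have $\theta_2<1<\theta_1$, and (13) gives
$$\big(\sqrt{\theta_1}-1\big)^2\le(2-\lambda)K_\lambda\le(2-\lambda)(\theta_1-1).$$
As $\lambda\uparrow2$, this forces $\theta_1\to1$ and $D_\lambda\le K_\lambda\to0$. Hence $D_\lambda$ takes every value in $(0,\infty)$, and the whole boundary is attained.

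By its definition, $\Psi$ is concave and $\Psi(d)/d$ is nonincreasing and at least one. The limit of this ratio is $2$ at zero by Theorem 1, and $1$ at infinity by (12).

**Step 5: the remaining points.** Take a pair on $(0,\infty)$ and $0<t<1$. Multiply both densities by $t$ and set both equal to $1-t$ on $(-1,0]$. At threshold $-1$, the new pair has values $(tD,tK)$. To reach a point $(d,k)$ with $0<k\le\Psi(d)$, it is therefore enough to find a pair with $K/D=k/d$ and $D\ge d$.

If $k>d$, continuity gives $d'\ge d$ with $\Psi(d')/d'=k/d$, and Step 4 applies. If $k\le d$, fix $b_2=e(d+2)$ in (17) and let $b_1$ run from $b_2$ to infinity. Then $D\ge K\ge d$, and $K/D$ moves continuously from one towards zero. ∎

### Proof of Theorem 3

The threshold now varies. By (9), $\theta_1(u)=\bar F(u)^{-1}\int_u^\tau b\bar F$, and similarly for $\theta_2$. Both functions are locally absolutely continuous, with
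$$\theta_1'=a\theta_1-b,\qquad\theta_2'=b\theta_2-a.$$
Consequently
$$\big(\sqrt{\theta_1}+\sqrt{\theta_2}\big)'=\frac12\big(\sqrt{\theta_1\theta_2}-1\big)\Big(\frac a{\sqrt{\theta_2}}+\frac b{\sqrt{\theta_1}}\Big).$$
Using (13) and $K/S=K^*/K$, we obtain the identity
$$(\log S)'=\Big(1-\frac{K^*}K\Big)h,\qquad h=\frac a2\Big(1+\sqrt{\frac{\theta_1}{\theta_2}}\Big)+\frac b2\Big(1+\sqrt{\frac{\theta_2}{\theta_1}}\Big).\tag{18}$$

Suppose that $D\le\lambda K$ for all large $u$. It suffices to show that $\lambda\ge1$, and that $\lambda\ge1+\gamma$ under the decay hypothesis. By (2), $K^*\le\lambda K$, so $(\log S)'\ge(1-\lambda)h$.

If $\lambda<1$, then $S\to\infty$, because $h\ge(a+b)/2$ and $\int^\tau(a+b)=\infty$. Thus $K\ge S/2\to\infty$, and (12) gives $\liminf D/K\ge1$. This is a contradiction, so $\lambda\ge1$.

Now $K\le\lambda S$. By (1) and (13), both $\theta_1$ and $\theta_2$ are close to one when $S$ is small. Given $\varepsilon>0$, choose $\delta>0$ such that $h\le(1+\varepsilon)(a+b)$ whenever $S<\delta$. Then, for almost all large $u$,
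$$\{\log\min(S,\delta)\}'\ge-(\lambda-1)(1+\varepsilon)(a+b).$$
Integration gives a constant $C>0$ such that, for all large $u$,
$$4D\ge S\ge C\,\{\bar F(u)\bar G(u)\}^{(\lambda-1)(1+\varepsilon)}.$$
Evaluating at $u_n$ shows that $\gamma\le(\lambda-1)(1+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

### Proof of Corollary 1

By (7), $\alpha(x)=c+O(x^{-r})$ with $c=\log(\beta_1/\beta_2)$. If $c\ne0$, then (11) gives $D-K\to0$ and $D\to2(\cosh c-1)>0$.

If $c=0$, then (11) gives $D(u)=O(u^{-2r})$. Integrating (7) shows that $\bar F(u)\bar G(u)$ is of exact order $u^{-2\beta}$. Theorem 3 applies with $\gamma=r/\beta$. ∎

### Proof of Theorem 4

On the scale $s=-\log\bar G_u(x)$, the second law is standard exponential and the log hazard ratio is $\alpha_u(s)=c+A\{e^s/\bar G(u)\}$. We have $\sup_s|\alpha_u(s)-c|\to0$ and $\{\alpha_u(s)-c\}/A_u\to e^{-\gamma s}$. For any $\kappa>0$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives, for large $u$ and all $s\ge0$,
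$$|\alpha_u(s)-c|\le2|A_u|e^{(\kappa-\gamma)s}.\tag{19}$$
Part (a) now follows from Lemma 1.

In part (b), the limit of $D$ follows from (11). On the scale $s$, the first density converges to $e^c\exp(-e^cs)$ and is eventually bounded by $2e^c\exp(-e^cs/2)$. Take $\kappa<\min(1,e^c)/4$. Then (15) and (19) give $D-K^*=O(A_u^2)$. Dominated convergence in (11) gives
$$\frac{D-K}{A_u}\to\frac{e^c}{e^c+\gamma}-\frac1{1+\gamma},$$
which is the stated limit. ∎

### Proof of Proposition 1

Let $G$ be standard exponential and write $y=\bar G(x)$. For odd $j$, define a continuous map $\sigma_j$ as follows. On each interval $[2^{-k-1},2^{-k}]$, it starts at the left endpoint and crosses that interval $j$ times, with slopes alternately $j$ and $-j$. This map preserves Lebesgue measure, fixes each $2^{-k}$, and satisfies $\sigma_j(y)\le2y$.

Put $\bar F_j=y\{1+\sigma_j(y)\}$ for $y<1/(4j)$, and complete the law arbitrarily. In this tail the density is positive and
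$$e^\alpha=1+\frac{y\sigma_j'(y)}{1+\sigma_j(y)},$$
so that $|\alpha|\sim jy$.

Define $u_k$ by $\bar G(u_k)=2^{-k}$. At this threshold, for large $k$, we have $e^R=\{1+\sigma_j(y)\}/(1+2^{-k})$. Under $g_{u_k}$, the variable $y$ is uniform on $(0,2^{-k})$, so the law of $R$ does not depend on $j$. By (9), neither do $\theta_1$ and $\theta_2$. On the other hand, the ratio of the two excess densities tends to one uniformly, and (11) gives $D\sim\mathbb E_g\alpha^2\sim j^24^{-k}/3$. ∎

### Proof of Theorem 5

Take $\kappa<\gamma$ in (19). It shows that $\alpha$ and $R$ tend to zero uniformly above $u$, so eventually $1/2\le f_u/g_u\le2$.

**Part (a).** Put $\delta=(\log N/N)^{1/2}$. The variables $V_j=\bar G_u(Y_j)$ are uniform. The variables $U_i=\bar G_u(X_i)$ have a distribution function $\Gamma$ with $1/2\le\Gamma'\le2$. With $q(y)=\Gamma(y)/y$ and $\varphi(q)=q-1-\log q$, equations (9) and (10) read
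$$\theta_1=\int_0^1q,\qquad K=\int_0^1\varphi(q).$$

Let $V_{(1)}<\dots<V_{(M)}$ be the order statistics and put $n_j=\#\{i:U_i<V_{(j)}\}$. Define $\hat q(y)=\hat\Gamma(y)/y$, where
$$\hat\Gamma(y)=\begin{cases}(M+1)y/(N+1),&0<(M+1)y\le1,\\(1+n_j)/(N+1),&j<(M+1)y\le j+1,\quad1\le j\le M.\end{cases}$$
Summing over these intervals gives
$$\int_0^1\hat q=\frac{N\hat\theta_1+1+\log(M+1)}{N+1},\qquad-\int_0^1\log\hat\Gamma=\frac{M\hat\theta_2+1+\log(N+1)}{M+1}.$$
Both $\hat\theta_1$ and $\hat\theta_2$ are $O(\log N)$. Hence
$$\hat\theta_1=\int_0^1\hat q+O(\delta^2),\qquad \hat K=\int_0^1\varphi(\hat q)+O(\delta^2).\tag{20}$$

Given $V_{(j)}$, the count $n_j$ is binomial with parameters $N$ and $\Gamma(V_{(j)})$. The variable $V_{(j)}$ has mean $j/(M+1)$ and variance at most $j/(M+1)^2$. Since $\Gamma$ is 2-Lipschitz, it follows that $\mathbb E\{\hat\Gamma(y)-\Gamma(y)\}^2\le Cy/N$ for $y>1/(M+1)$. For smaller $y$, both $q$ and $\hat q$ are bounded. Therefore
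$$\mathbb E\int_0^1(\hat q-q)^2=O(\delta^2).\tag{21}$$

For uniform order statistics $Z_{(1)}<\dots<Z_{(k)}$, both $\max_jkZ_{(j)}/j$ and $\max_jj/(kZ_{(j)})$ are $O_P(1)$. This follows from their representation by partial sums of exponential variables and the strong law of large numbers. Apply it to the $V_j$ and to the $\Gamma(U_i)$. Uniformly in $j$,
$$j/M\le O_P(1)\,V_{(j)}\le O_P(1)\,\Gamma(V_{(j)})\le O_P(1)\,(1+n_j)/N.$$
Thus $1/\inf\hat q=O_P(1)$.

As $1/2\le q\le2$, Taylor's formula gives
$$|\varphi(\hat q)-\varphi(q)|\le C\varphi(q)^{1/2}|\hat q-q|+\frac{(\hat q-q)^2}{2\min(q,\hat q)^2}.$$
With (20), (21) and the Cauchy–Schwarz inequality, we obtain
$$\hat\theta_1-\theta_1=O_P(\delta),\qquad \hat K-K=O_P\big(\delta\sqrt K+\delta^2\big).$$
By Theorem 4(a), the hypothesis means that $\delta=o(|A_u|)$. The expansions of $\theta_1$ and $K$ in Lemma 1 therefore hold in probability for $\hat\theta_1$ and $\hat K$. Those of $\hat\theta_2$, $\hat S$ and $\hat K^*$ follow by the algebra in the proof of that lemma.

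**Part (b).** Let $F_2$ have hazard rate $be^{2\alpha}$ near $\tau$. By Theorem 4(a), the divergence of $(F_2,G)$ is equivalent to $4D$. The pair $(F_2,F)$ has log hazard ratio $\alpha$, and both its excess densities are eventually at most $2g_u$. By (11), its divergence is $O(\mathbb E_g\alpha^2)=O(D)$.

The directed divergence $I$ between the two joint laws of the observations is thus $O(ND)=O(1)$. The two error probabilities of any test between these laws sum to at least $e^{-I}/2$ (Tsybakov, 2009, Lemma 2.6). If an estimator $T$ had a vanishing relative error under both laws, the test $\mathbb 1\{T>2D\}$ would have both error probabilities tending to zero. This is a contradiction. ∎
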